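# Residual proximal boosting: how much edge is needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual proximal boosting minimizes a non-differentiable risk by fitting each weak learner to a proximal direction plus the error left by the previous fit. Its known guarantee is a rate $O(\zeta^{-4}T^{-1/2})$ after $T$ iterations, for weak learners with edge $\zeta>0$. This paper asks how much edge the method really needs. To converge, it needs none. We prove the rate $(\log T+\zeta^2T)^{-1/2}$ for every $\zeta\ge0$, uniformly in the sample size, and a matching lower bound over nonincreasing steps for every $\zeta\le1/25$. To be as fast as the proximal point algorithm, it needs a large edge. With a constant step, the rate is $O(1/T)$ if $\zeta^2>4/5$. If $\zeta^2\le4/5$, the iterates may cycle and no constant step beats $T^{-1/2}$. Finally, for least absolute deviations without an edge, adding the residual can raise the number of weak learners required from polynomial to exponential in the inverse accuracy.

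## 1 Introduction

Boosting builds a predictor by adding simple models, called weak learners, one at a time. Since Mason et al. (2000) and Friedman (2001), it has been understood as a descent method in which the gradient of the empirical risk is replaced by its best approximation in a restricted class.

This principle is fragile when the loss has a kink. Grubb and Bagnell (2011) showed that boosting with subgradients can stall. They repaired it by carrying the approximation error, called the residual, over to the next iteration. Fouillen, Boyer and Sangnier (2018) replaced the subgradient by a proximal direction, which gives *proximal boosting*, and combined both ideas in *residual proximal boosting*. For convex Lipschitz risks and bounded iterates, they proved that the latter converges at rate $O(\zeta^{-4}T^{-1/2})$. Here the edge $\zeta$ is such that a weak learner can capture a fraction $\zeta^2$ of the squared norm of any vector. They also argued informally that the rate $1/T$ of the proximal point algorithm is lost in boosting.

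The same mechanism is known in distributed optimization as error feedback. There, the rate $O(\zeta^{-1}T^{-1/2})$ is available for subgradient steps (Karimireddy et al., 2019), and there are lower bounds for distributed subgradient methods (Islamov et al., 2025), which do not apply to proximal steps. For $L$-smooth objectives, the usual analysis takes steps of order $\zeta^2/L$ (Stich and Karimireddy, 2020), and tight rates are known under strong convexity (Berg Thomsen et al., 2025, 2026). All these results require a positive edge.

Greedy approximation offers another viewpoint, in which the edge is replaced by a bound on the variation norm of the target (DeVore and Temlyakov, 1996; Temlyakov, 2014; Klusowski and Siegel, 2023). Under such a bound, conditional gradient methods with smoothing reach $T^{-1/2}$ on non-smooth problems (Lan, 2013), but they rescale the earlier weak learners. We are not aware of any analysis of the residual mechanism in this setting.

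It is therefore natural to ask how much edge residual proximal boosting needs, first to converge, and second to benefit from its proximal steps. Sections 2 and 3 introduce the problem and the algorithm. Section 4 answers both questions and compares the method with its residual-free version. Complete proofs are given in the appendices.

## 2 Problem and notation

Let $(X_i,Y_i)_{1\le i\le n}$ be a training sample. A function is identified with its vector of values on the sample, and $\mathbb R^n$ carries the empirical inner product $\langle f,h\rangle=\frac1n\sum_i f(X_i)h(X_i)$, with norm $\|\cdot\|$. We consider the problem

$$
\underset{f\in\operatorname{span}\mathcal F}{\text{minimize}}\quad C(f),
$$

where $C:\mathbb R^n\to\mathbb R$ is convex and $G$-Lipschitz. The main example is least absolute deviations (LAD), $C(f)=\frac1n\sum_i|Y_i-f(X_i)|$, for which $G=1$.

The class $\mathcal F$ of weak learners is assumed to be closed, to contain the constants, and to be stable under multiplication by real numbers. Regression trees of a given depth and componentwise linear models satisfy these conditions. The class has **edge** $\zeta\in[0,1]$ if

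$$
\forall w\in\mathbb R^n,\qquad \min_{h\in\mathcal F}\|w-h\|^2\le(1-\zeta^2)\|w\|^2 .
$$

Every class has edge $0$. Small edges are the rule for large samples: if $\mathcal F$ is a union of $N$ subspaces of dimension at most $J$, taking $w$ Gaussian shows that $\zeta^2=O((J+\log N)/n)$.

The **variation norm** of $f\in\operatorname{span}\mathcal F$ is

$$
\|f\|_{\mathcal F}=\inf\Big\{\sum_j\|h_j\| : f=\sum_j h_j,\ h_j\in\mathcal F\Big\}.
$$

The initial model $f_0$ is a constant of smallest risk. We assume that the problem has a solution $f^\star$ with $\|f^\star-f_0\|_{\mathcal F}\le B$, and we write

$$
R=\|f^\star-f_0\|\le B,\qquad \mathcal E_T=\min_{1\le t\le T}C(f_t)-C(f^\star),\qquad H_T=\sum_{t=1}^T\frac1t .
$$

Replacing $C$ by $C(B\,\cdot)/(GB)$ and each step $\lambda$ by $\lambda G/B$ reduces any statement to the case $G=B=1$. Lower bounds are stated in this normalization.

## 3 Algorithms

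### 3.1 The proximal direction

For $\lambda>0$, let $C_\lambda(f)=\min_y\{C(y)+\|y-f\|^2/(2\lambda)\}$ be the Moreau envelope of $C$, and let $\operatorname{prox}_{\lambda C}(f)$ be the minimizer. The proximal direction at $f$ is

$$
g=\lambda^{-1}\big(f-\operatorname{prox}_{\lambda C}(f)\big).
$$

We use the following standard facts (Bauschke and Combettes, 2017). The vector $g$ is the unique solution of $g\in\partial C(f-\lambda g)$, so $\|g\|\le G$. The envelope is convex, its gradient is $\lambda^{-1}$-Lipschitz, and $\nabla C_\lambda(f)=g$. Since $C_\lambda(f)=C(f-\lambda g)+\lambda\|g\|^2/2$,

$$
0\le C(f)-C_\lambda(f)\le\lambda G\|g\|-\tfrac\lambda2\|g\|^2\le\tfrac\lambda2G^2. \tag{1}
$$

For LAD, $g$ is obtained by clipping each entry of $(f-Y)/\lambda$ to $[-1,1]$.

### 3.2 Boosting with a residual

> **Algorithm 1** (residual proximal boosting; Fouillen et al., 2018).
> Given steps $\lambda_t>0$, start from $f_0$ and $\Delta_0=0$. For $t=1,2,\dots$:
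>
> 1. Compute the proximal direction $g_t$ at $f_{t-1}$, with step $\lambda_t$.
> 2. Set $w_t=g_t+\Delta_{t-1}$ and choose $p_t\in\arg\min_{h\in\mathcal F}\|w_t-h\|$.
> 3. Set $f_t=f_{t-1}-\lambda_tp_t$ and $\Delta_t=w_t-p_t$.

The original formulation uses the Euclidean norm and the opposite sign convention. Its iterates are the same once its steps are taken to be $n\lambda_t$. *Proximal boosting* is the variant with $w_t=g_t$.

Since $\mathcal F$ is a union of lines, $p_t$ is the longest orthogonal projection of $w_t$ on one of them. Hence

$$
\langle w_t-p_t,p_t\rangle=0,\qquad \|p_t\|\ge\zeta\|w_t\|,\qquad |\langle w_t,h\rangle|\le\|p_t\|\,\|h\|_{\mathcal F}\quad(h\in\operatorname{span}\mathcal F). \tag{2}
$$

## 4 Convergence results

Table 1 summarizes the results. None of the bounds depends on $n$, and the iterates are not assumed to be bounded.

| Edge | Steps | Worst-case $\mathcal E_T$ with the best steps | Theorems |
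|---|---|---|---|
| none | nonincreasing, at most $1$ | $\Theta\big((\log T)^{-1/2}\big)$ | 1, 2 |
| $0<\zeta\le1/25$ | nonincreasing, at most $1$ | $\Theta\big((\log T+\zeta^2T)^{-1/2}\big)$ | 1, 2 |
| fixed, $0<\zeta^2\le4/5$ | constant | $\Theta(T^{-1/2})$ | 1, 4 |
| fixed, $\zeta^2>4/5$ | constant | $O(T^{-1})$ | 3 |

*Table 1: Rates of Algorithm 1 for $G=B=1$.*

### 4.1 Small edges

**Theorem 1.** *Assume that $\mathcal F$ has edge $\zeta\in[0,1]$, and let $S=H_T+\zeta^2T$. With $\lambda_t=\frac{B}{5G\sqrt S}\left(\frac1t+\zeta^2\right)$, Algorithm 1 satisfies*

$$
\mathcal E_T\le\frac{12\,GB}{\sqrt{H_T+\zeta^2T}} .
$$

*If $\zeta>0$, the constant step $\lambda=\zeta B/(3G\sqrt T)$ gives $\mathcal E_T\le3GB/(\zeta\sqrt T)$.*

*Proof.* See Appendix A.2. ∎

The second bound is the proximal counterpart of that of Karimireddy et al. (2019). The first one remains informative at $\zeta=0$, where the residual may grow linearly and the weak learners need not span $\mathbb R^n$. The steps are then of order $1/t$, which recalls the steps used for gradient methods with linearly growing delays (Zhou et al., 2018).

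A logarithmic rate might look like an artifact of the proof. The next theorem shows that it is the true rate.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. For every $\zeta\in[0,1/25]$, every $T\ge1$ and all steps $1\ge\lambda_1\ge\dots\ge\lambda_T>0$, there is a problem with $G=B=1$, edge $\zeta$ and $n=2T+247$ on which Algorithm 1 has a run satisfying*

$$
\mathcal E_T\ge\frac{c}{\sqrt{H_T+\zeta^2T}} .
$$

*Proof.* See Appendix B.2. ∎

As in the classical lower bound for subgradient methods (Nesterov, 2004, Section 3.2), the risk is a maximum of affine functions. The difficulty is that a proximal step normally sees many of these functions at once. In our construction, each weak learner releases what the residual has stored over about $\min(t,\zeta^{-2})$ iterations. This long move lifts one new affine function so far above the others that the next proximal step sees only that one.

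### 4.2 The critical edge

Theorem 2 confirms, for small edges, that the rate $1/T$ is lost. For large edges it is not.

**Theorem 3.** *Assume that $\mathcal F$ has edge $\zeta$ with $\zeta^2>4/5$, and let $\theta=1-2\sqrt{1-\zeta^2}/\zeta>0$. For every constant step $\lambda>0$, Algorithm 1 satisfies $C(f_t)\to C(f^\star)$ and*

$$
\mathcal E_T\le\frac1{\theta T}\left(\frac{3R^2}{\lambda}+6GR\right).
$$

*Proof.* See Appendix A.3. ∎

The value $4/5$ is exact, already for LAD.

**Theorem 4.** *Let $\zeta^2\le4/5$ and let $\lambda>0$ be a constant step.*

1. *There is a LAD problem with $n=9$, $B=1$ and edge $\zeta$ on which Algorithm 1 has an eventually periodic run satisfying $C(f_t)-C(f^\star)\ge\min(\lambda,1)/12$ for all $t$.*
2. *For every $T$, there is a LAD problem with $B=1$ and edge $\zeta$ that admits a run with $\mathcal E_T\ge1/(12\sqrt T)$.*

*Proof.* See Appendix B.3. ∎

The cycle involves two observations that the weak learners correct in turn. The neglected one accumulates two corrections, so its error changes sign instead of vanishing. On these two observations, the entries of $w_t$ have sizes in the ratio $2:1$, and the fit captures $4/5$ of its squared norm.

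**Remark 4.1.** The proof of Theorem 3 uses only the first two properties in (2). It therefore also covers greedily grown trees with least-squares leaf values, provided that each fit achieves the edge.

### 4.3 Comparison with proximal boosting

The residual was introduced to secure convergence. Without an edge, it can be very harmful.

**Theorem 5.**

1. *For any class $\mathcal F$, proximal boosting with constant step $\lambda=(B/G)T^{-1/6}$ satisfies $C(f_T)-C(f^\star)\le\frac32GB\,T^{-1/6}$.*
2. *For every $T\ge2$ and all steps $1\ge\lambda_1\ge\dots\ge\lambda_T>0$, there is a LAD problem with $B=1$, $n=O(T^2\log T)$, covariates in $\{-1,0,1\}^{T+1}$ and weak learners $x\mapsto a+bx^{(j)}$, on which Algorithm 1 satisfies $\mathcal E_T\ge1/(12H_T)$.*

*Proof.* See Appendices A.4 and B.4. ∎

The first statement is the argument of DeVore and Temlyakov (1996) and Temlyakov (2014) applied to the Moreau envelope, and is included for comparison. Together, the two statements show that guaranteeing accuracy $\varepsilon$ for LAD takes $O(\varepsilon^{-6})$ weak learners without the residual, and $e^{\Omega(1/\varepsilon)}$ with it.

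## 5 Conclusion

Residual proximal boosting converges without any edge, at the sharp rate $(\log T)^{-1/2}$. A small edge improves the order of this rate only after about $\zeta^{-2}\log(1/\zeta)$ iterations. With a constant step, the method is guaranteed the rate of the proximal point algorithm exactly when $\zeta^2>4/5$.

Three points remain open. For $1/25<\zeta\le2/\sqrt5$, our lower bound covers constant steps only. The risk in Theorem 2 is not a sum of pointwise losses, so for LAD the edge-free rate is only located between $(\log T)^{-1}$ and $(\log T)^{-1/2}$. Lastly, we have not analyzed the line search used in practical implementations.

## Appendix A. Analysis of the algorithms

### A.1 Setting

For the analysis, the algorithm is continued beyond iteration $T$ with the same formula for the steps. Convexity of the envelope and (1) give

$$
C(f_t)-C(f^\star)-\tfrac12\lambda_{t+1}G^2\le C_{\lambda_{t+1}}(f_t)-C(f^\star)\le\langle g_{t+1},f_t-f^\star\rangle. \tag{3}
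$$

**Lemma 6.** *Let $a_t=\langle w_t,f_{t-1}-f^\star\rangle$. Every run of Algorithm 1 satisfies*

$$
\|w_t\|\le G\min(t,2\zeta^{-2}),\qquad \|\Delta_t\|^2+\sum_{s\le t}\|p_s\|^2\le2G\sum_{s\le t}\|w_s\|, \tag{4}
$$

*and*

$$
\sum_{t=1}^T\lambda_t\langle g_{t+1},f_t-f^\star\rangle\le\frac{R^2}2-\lambda_1a_1+\frac{\lambda_T^2}2\|w_{T+1}\|^2+\frac12\sum_{t=1}^T\lambda_t^2\|p_t\|^2+\sum_{t=2}^T(\lambda_{t-1}-\lambda_t)a_t. \tag{5}
$$

*Proof.* The first bound in (4) follows from $\|w_t\|\le G+\sqrt{1-\zeta^2}\,\|w_{t-1}\|$ and $1-\sqrt{1-\zeta^2}\ge\zeta^2/2$. The second is obtained by summing

$$
\|p_t\|^2+\|\Delta_t\|^2-\|\Delta_{t-1}\|^2=\|w_t\|^2-\|w_t-g_t\|^2\le2G\|w_t\|.
$$

Since $\Delta_t\perp p_t$, we have $\langle\Delta_t,f_t-f^\star\rangle=\langle\Delta_t,f_{t-1}-f^\star\rangle$. Hence

$$
\langle g_{t+1},f_t-f^\star\rangle=a_{t+1}-a_t+\langle p_t,f_{t-1}-f^\star\rangle .
$$

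Multiply by $\lambda_t$ and sum, using

$$
2\lambda_t\langle p_t,f_{t-1}-f^\star\rangle=\|f_{t-1}-f^\star\|^2-\|f_t-f^\star\|^2+\lambda_t^2\|p_t\|^2 .
$$

Inequality (5) then follows from summation by parts and from $\lambda_Ta_{T+1}-\frac12\|f_T-f^\star\|^2\le\frac12\lambda_T^2\|w_{T+1}\|^2$. ∎

### A.2 Arbitrary edge

*Proof of Theorem 1.* Let $G=B=1$, $\mu_t=1/t+\zeta^2$ and $\epsilon=1/(5\sqrt S)\le1/5$. Then $\lambda_t=\epsilon\mu_t$ and $\sum_{t\le T}\mu_t=S$. Put $\sigma_t=\lambda_t\|p_t\|$ and $\Sigma^2=\sum_{t\le T}\sigma_t^2$.

By (4), $\|w_t\|\le3/\mu_t$, so $\sum_{s\le t}\|p_s\|^2\le\sum_{s\le t}6/\mu_s$ for every $t$. Since $\mu_t^2$ is decreasing, summation by parts gives

$$
\Sigma^2\le6\epsilon^2\sum_{t\le T}\mu_t=0.24 .
$$

By (2), $a_t\le\|p_t\|(1+\sum_{s<t}\sigma_s)$. Moreover, $0\le\lambda_{t-1}-\lambda_t\le\lambda_t/(t-1)$. We apply Cauchy–Schwarz and Hardy's inequality $\sum_j(j^{-1}\sum_{s\le j}\sigma_s)^2\le4\sum_j\sigma_j^2$:

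$$
\sum_{t=2}^T(\lambda_{t-1}-\lambda_t)a_t\le\sum_{t=2}^T\sigma_t\,\frac{1+\sum_{s<t}\sigma_s}{t-1}\le\frac{\pi}{\sqrt6}\Sigma+2\Sigma^2\le1.11 .
$$

It remains to bound the boundary terms and the smoothing error.

- If $\zeta=0$, then $-\lambda_1a_1\le\epsilon$. If $\zeta>0$, then $\operatorname{span}\mathcal F=\mathbb R^n$, so $f^\star$ is a global minimizer and (3) gives $a_1\ge0$.
- By (4), $\lambda_T\|w_{T+1}\|\le\epsilon\left(\frac{T+1}T+2\right)\le4\epsilon$.
- Since $\mu_t\le2$, we have $\frac12\sum_{t\le T}\lambda_t\lambda_{t+1}\le\epsilon^2S=0.04$.

Combining (3) and (5), we obtain

$$
\epsilon S\,\mathcal E_T\le0.5+0.2+0.32+0.12+1.11+0.04<2.4,
$$

which is the first claim.

For a constant step and $\zeta>0$, the last sum in (5) vanishes and $a_1\ge0$. By (4) at time $T+1$, $\|w_{T+1}\|^2+\sum_{t\le T}\|p_t\|^2\le8T/\zeta^2$. Thus

$$
\mathcal E_T\le\frac1{2\lambda T}+\frac{9\lambda}{2\zeta^2},
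$$

and the choice $\lambda=\zeta/(3\sqrt T)$ gives the second claim. ∎

### A.3 Edge above the critical value

*Proof of Theorem 3.* Replacing $C$ by $\lambda(C-C(f^\star))$ and $G$ by $\lambda G$, we may assume that $\lambda=1$ and $C(f^\star)=0$. As $\zeta>0$, the minimizer is global, so $C_1\ge0$ and $C_1(f_0)\le R^2/2$.

Let $q=\sqrt{1-\zeta^2}/\zeta<1/2$ and $p_0=0$. By (2), $\|\Delta_t\|\le q\|p_t\|$. Smoothness of $C_1$ and the identity $\langle g_t,p_t\rangle=\|p_t\|^2-\langle\Delta_{t-1},p_t\rangle$ give

$$
C_1(f_t)-C_1(f_{t-1})\le-\tfrac12\|p_t\|^2+\langle\Delta_{t-1},p_t\rangle\le-\tfrac12\|p_t\|^2+\tfrac q2\big(\|p_{t-1}\|^2+\|p_t\|^2\big).
$$

Therefore $V_t=C_1(f_t)+\frac q2\|p_t\|^2$ satisfies

$$
V_t\le V_{t-1}-\tfrac\theta2\|p_t\|^2. \tag{6}
$$

In particular, $\sum_t\|p_t\|^2\le R^2/\theta$, so $w_t$, $\Delta_t$ and $g_t$ tend to zero. Letting $T\to\infty$ in (5) and using (3),

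$$
\sum_{t\ge0}V_t\le\frac{R^2}2+\frac{1+q}2\sum_t\|p_t\|^2\le\frac{5R^2}{4\theta}.
$$

Hence $C_1(f_t)\to0$, and $C(f_t)\to0$ by (1).

Let $m=\lfloor T/2\rfloor$. As $V_t$ is nonincreasing, $V_m\le5R^2/(2\theta T)$. Moreover,

$$
\|g_{t+1}\|^2\le\big(\zeta^{-1}\|p_{t+1}\|+q\|p_t\|\big)^2\le\tfrac32\big(\|p_{t+1}\|^2+\|p_t\|^2\big).
$$

By (6), it follows that $\sum_{t=m+1}^T\|g_{t+1}\|^2\le6V_m/\theta\le15R^2/(\theta^2T)$. This sum has at least $T/2$ terms, so some $t\in\{m+1,\dots,T\}$ satisfies $\|g_{t+1}\|\le6R/(\theta T)$. For this $t$, (1) gives

$$
C(f_t)\le V_m+G\|g_{t+1}\|\le\frac{3R^2+6GR}{\theta T}.
$$

Undoing the normalization proves the theorem. ∎

### A.4 Proximal boosting without residual

*Proof of Theorem 5.1.* Let $G=B=1$, $\delta_t=C_\lambda(f_t)-C(f^\star)$ and $b_t=1+\lambda\sum_{s\le t}\|p_s\|$. Then $\delta_0\le1$. Smoothness of $C_\lambda$, (2) and (3) give

$$
\delta_t\le\delta_{t-1}-\tfrac\lambda2\|p_t\|^2,\qquad\delta_{t-1}\le b_{t-1}\|p_t\|.
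$$

Suppose that $\delta_T>0$, and let $\xi_t=\lambda\|p_t\|/(2b_{t-1})$. For $t\le T$, we have $\delta_t\le(1-\xi_t)\delta_{t-1}$ and $\sqrt{b_t}\le(1+\xi_t)\sqrt{b_{t-1}}$, so $\delta_t\sqrt{b_t}\le1$. It follows that $\|p_t\|\ge\delta_{t-1}^3$ and $\delta_t\le\delta_{t-1}(1-\frac\lambda2\delta_{t-1}^5)$. Consequently $\delta_t^{-5}\ge\delta_{t-1}^{-5}+\frac52\lambda$.

In all cases, $\delta_T\le(\lambda T)^{-1/5}=T^{-1/6}$. By (1), passing from $C_\lambda$ to $C$ adds at most $\lambda/2=T^{-1/6}/2$. ∎

## Appendix B. Worst-case problems

### B.1 Setting

The following lemma turns a prescribed sequence of fits into a class with a given edge. Let $\Pi$ be the orthogonal projection on the centered vectors, that is, on the orthogonal complement of the constant vector $\mathbf 1$.

**Lemma 7.** *Let $\mathcal D$ be a finite set of nonzero centered vectors. Let $w_t$ be centered vectors, and let each $p_t$ be a multiple of an element of $\mathcal D$, with*

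$$
w_t-p_t\perp p_t,\qquad\|p_t\|\ge\zeta\|w_t\|,\qquad|\langle w_t,d\rangle|\le\|p_t\|\|d\|\quad(d\in\mathcal D).
$$

*Then $\mathcal F=\mathbb R\mathcal D\cup\{h:\|\Pi h\|\le\zeta\|h\|\}$ satisfies the assumptions of Section 2 and has edge $\zeta$. Moreover, $p_t$ is a best approximation of $w_t$ in $\mathcal F$.*

*Proof.* The class is closed, stable under scaling, and contains the constants. If $\|\Pi h\|\le\zeta\|h\|$, then $|\langle w_t,h\rangle|\le\zeta\|w_t\|\|h\|\le\|p_t\|\|h\|$. So no line of $\mathcal F$ carries a longer projection of $w_t$ than $p_t$.

To check the edge, let $w\notin\mathcal F$, so that $\|\Pi w\|>\zeta\|w\|$. Let $h=\zeta\,\Pi w/\|\Pi w\|\pm\sqrt{1-\zeta^2}\,\mathbf 1\in\mathcal F$, where the sign is that of $\langle w,\mathbf 1\rangle$ (either one if it vanishes). Then $w$ lies in the planar sector bounded by $\Pi w$ and $h$, whose angle is $\arccos\zeta$. Hence $\langle w,h\rangle\ge\zeta\|w\|\|h\|$. ∎

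### B.2 Small edges

*Proof of Theorem 2.* We prescribe a run, then build a class and a risk that produce it. The constants $G$ and $B$ are normalized at the end.

**Step 1: indexing.** Put $\lambda_t=\lambda_T$ for $t>T$. Let $m\ge2$ be the first index with $\lambda_m\ge\frac34\lambda_{m-1}$. In the rest of this proof, $\lambda,g,w,p,\Delta$ are indexed by $k=t-m$, and $x_k$ denotes the iterate after step $k$. The starting point is $x_{-m}=0$, and

$$
\lambda_0\ge\tfrac34\lambda_{-1},\qquad\sum_{k\le-1}\lambda_k\le4 .
$$

We construct the steps $1-m\le k\le T$. Those with $k\le0$ only serve to fill the residual.

**Step 2: the run.** Let $e_{-1},e_0,\dots,e_{2T+243},e_*$ be an orthonormal basis of the centered vectors. Let $\tau=\lfloor1/(5\zeta^2)\rfloor\ge125$, with $\tau=\infty$ if $\zeta=0$, and set

$$
\tau_s=\min\big(121+s_+/2,\ \tau\big),\qquad D_k=\sum_{s>k}\frac{\big(\tau_s-(s-1-k)\big)_+}{\sqrt{\tau_s}}\;e_s\qquad(0\le k\le T).
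$$

For $s>k$, we have $\tau_{k+1}\le\tau_s\le\tau_{k+1}+(s-1-k)/2$. Hence $D_k$ is supported on $k<s\le k+2\tau_{k+1}$, and its coordinates lie in $[0,\sqrt{\tau_{k+1}}]$. For $k\ge1$,

$$
D_k-D_{k-1}=h_k-\sqrt{\tau_k}\,e_k,
$$

where $h_k$ is supported on the same indices and has coordinates in $[0,\tau_{k+1}^{-1/2}]$. In particular, $\|h_k\|^2\le2$.

Next, define

$$
\eta=\Big(1+\sum_{s=-1}^T\frac1{\tau_s}\Big)^{-1/2},\qquad z=\eta\sum_{s=-1}^T\frac{e_s}{\sqrt{\tau_s}},\qquad u=z+e_* .
$$

Then $\eta\le1$, $\|z\|\le1$, and

$$
\eta^{-2}\le2+2H_T+6\zeta^2T\le6(H_T+\zeta^2T). \tag{7}
$$

For $k\ge0$, put $\Delta_k=D_k-\langle D_k,z\rangle e_*$. This vector is orthogonal to $u$ and satisfies $\|\Delta_k\|\le2\tau_{k+1}$.

Let $M=1000$ and $v=(Me_0+\Delta_0)/2$. Since $\|\Delta_0\|\le243$, we have $\|v\|^2\le0.27M^2$. Let $\kappa_0=M$, and $\kappa_k=1+\sqrt{\tau_k}\ge12$ for $k\ge1$. The run is defined by the following table, together with $w_k=p_k+\Delta_k$ and $x_k=x_{k-1}-\lambda_kp_k$.

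| Step | $p_k$ | $\Delta_k$ | $g_k=w_k-\Delta_{k-1}$ |
|---|---|---|---|
| $k\le-2$ | $2Me_{-1}$ | $0$ | $2Me_{-1}$ |
| $k=-1$ | $Me_{-1}$ | $v$ | $Me_{-1}+v$ |
| $k=0$ | $Me_0$ | as above | $v$ |
| $k\ge1$ | $\kappa_ke_k-e_{k-1}$ | as above | $e_k-e_{k-1}+h_k+(\eta-\langle h_k,z\rangle)e_*$ |

Both $\eta$ and $\langle h_k,z\rangle$ lie in $[0,\sqrt2]$, so $\|g_k\|^2\le6$ for $k\ge1$.

**Step 3: the class.** We apply Lemma 7 with $\mathcal D$ made of $u$ and all the $p_k$.

For $s\le k$, we have $\Delta_k\perp p_s$. This gives the orthogonality condition, as well as $|\langle w_k,p_s\rangle|\le\|p_k\|\|p_s\|$ by Cauchy–Schwarz. For $s>k$, there are three cases.

- If $k\ge0$, the coordinates of $w_k$ along $e_k,e_{k+1},\dots$ lie in $[0,\kappa_k]$. Hence $|\langle w_k,p_s\rangle|\le\kappa_k\kappa_s\le\|p_k\|\|p_s\|$.
- If $k=-1$, then $\langle w_{-1},p_s\rangle=\frac12\langle w_0,p_s\rangle$ and $\|p_{-1}\|=\|p_0\|$, so the bound follows from the one for $k=0$.
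- If $k\le-2$, then $w_k=p_k$ and Cauchy–Schwarz applies.

For the vector $u$, we have $\langle w_k,u\rangle=\langle p_k,u\rangle$ when $k\ne-1$, and $\langle w_{-1},u\rangle=3M\eta/22\le\|p_{-1}\|\|u\|$.

Finally, if $\zeta>0$, then $\|\Delta_k\|^2\le4\tau\|p_k\|^2$ for every $k$. Thus $\|w_k\|^2\le5\tau\|p_k\|^2\le\zeta^{-2}\|p_k\|^2$, and Lemma 7 applies.

**Step 4: the risk.** Let $\rho(x)=M\langle e_{-1},x-x_0\rangle$. Define affine functions $\varphi_k$ with gradients $g_k$ by

$$
\varphi_k(x)=\langle g_k,x-x_{k-1}\rangle+12\lambda_k\quad(k\ge1),
$$

$$
\varphi_0(x)=\langle v,x-x_0\rangle-6M\lambda_0,\qquad\varphi_{-1}=\varphi_0+\rho,\qquad\varphi_k=2\rho\quad(k\le-2).
$$

Set $C=\max(-\eta/2,\ \max_k\varphi_k)$. This function is convex and $2M$-Lipschitz. It is invariant under adding constants, so $0$ is a constant of smallest risk.

We first show that

$$
\varphi_k(x_r)\le0\qquad\text{for }k\ge1\text{ and }r\ne k-1. \tag{8}
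$$

Suppose that $r<k-1$. Since $g_k\perp p_s$ for $s<k-1$ and $\langle g_k,p_{k-1}\rangle=-\kappa_{k-1}$, we get $\varphi_k(x_r)=12\lambda_k-\kappa_{k-1}\lambda_{k-1}\le0$.

Suppose that $r\ge k$. The coordinate of $x_r-x_{k-1}$ along $e_{k-1}$ is $\lambda_k$. For $k\le s\le r$, its coordinate along $e_s$ is at most $-\lambda_s(\kappa_s-1)$, because the steps are nonincreasing. Its other coordinates vanish. Hence $\varphi_k(x_r)\le(12-\kappa_k)\lambda_k\le0$, which proves (8). The same description with $k=1$ gives $\langle v,x_r-x_0\rangle\le M\lambda_1/2$ for all $r\ge0$.

Now let $y_k=x_{k-1}-\lambda_kg_k$. We claim that $C(y_k)=\varphi_k(y_k)\ge0$ for every $k$.

- *Case $k\ge1$.* We have $\varphi_k(y_k)\ge6\lambda_k$. By (8), $\varphi_j(y_k)\le6\lambda_k$ for the other indices $j\ge1$. Moreover, $\rho(y_k)=0$ and $\varphi_0(y_k)\le M\lambda_1/2+\sqrt6\|v\|\lambda_k-6M\lambda_0<0$.

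- *Case $k\in\{-1,0\}$.* Here $y_k=x_{-1}-\lambda_kv$, so $\rho(y_k)=0$. Since $\lambda_0\ge\frac34\lambda_k$,
$$
\varphi_{-1}(y_k)=\varphi_0(y_k)=\lambda_0\big(M^2/2-6M\big)-\lambda_k\|v\|^2\ge100M\lambda_k .
$$
For $j\ge1$, (8) gives $\varphi_j(y_k)\le\sqrt6\|v\|\lambda_k\le2M\lambda_k$.

- *Case $k\le-2$.* Here $y_k=x_k$ and $\rho(x_k)\ge M^2\lambda_{-1}\ge\varphi_0(x_k)$. So $2\rho$ dominates $\varphi_{-1}$ and $\varphi_0$ at this point. The functions $\varphi_j$ with $j\ge1$ are nonpositive there by (8).

The claim gives $g_k\in\partial C(x_{k-1}-\lambda_kg_k)$, so $g_k$ is the proximal direction at $x_{k-1}$. The prescribed sequence is therefore a run of Algorithm 1. In addition, $C(x_{k-1})\ge\varphi_k(x_{k-1})\ge\varphi_k(y_k)\ge0$ for all $k\le T$, which covers the first $T$ iterates.

**Step 5: the minimizer.** At the point $x_0+12\lambda_1e_0$, we have $\varphi_1=0$, $\rho=0$ and $\varphi_0=6M(\lambda_1-\lambda_0)\le0$. We also have $\varphi_k\le0$ there for $k\ge2$, by (8) and $g_k\perp e_0$.

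For $k\ge1$,

$$
\langle g_k,u\rangle=\langle p_k,u\rangle=\eta\big(1+\tau_k^{-1/2}-\tau_{k-1}^{-1/2}\big)\ge\eta/2,
$$

and for $k\le0$, $\langle g_k,u\rangle\ge M\eta/22\ge\eta/2$. Therefore $f^\star=x_0+12\lambda_1e_0-u$ satisfies $C(f^\star)=-\eta/2=\min C$. Its variation norm is at most $8M+M+12+\sqrt2\le10M$.

Finally, replace $C$ by $(10M)^{-2}C(10M\,\cdot)$. With the same steps, the run is divided by $10M$, and we may take $G=B=1$. The error is at least $\eta/(200M^2)$, and (7) concludes the proof. ∎

### B.3 A cycle at the critical edge

*Proof of Theorem 4.* Let $\varepsilon=\min(\lambda,1)$. Take four observations with responses $-\frac\varepsilon{10}(1,-2,4,10)$, four with the opposite responses, and one with response $0$. Then $f_0=0$. We identify $a\in\mathbb R^4$ with the centered vector $(a,-a,0)\in\mathbb R^9$.

As long as the entries of $f_{t-1}-Y$ lie in $[-\lambda,\lambda]$, we have $\lambda g_t=f_{t-1}-Y$. Consider the following steps, written in units of $\varepsilon/10$. The last column lists the Euclidean lengths, in $\mathbb R^4$, of the projections of $\lambda w_t$ on $p_1,\dots,p_5$.

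| $t$ | $f_{t-1}-Y$ | $\lambda w_t$ | $\lambda p_t$ | Projections |
|---|---|---|---|---|
| 1 | $(1,-2,4,10)$ | $(1,-2,4,10)$ | $(0,0,0,10)$ | $10,\ \sqrt{20},\ 2.6,\ 2,\ 1$ |
| 2 | $(1,-2,4,0)$ | $(2,-4,8,0)$ | $(0,-4,8,0)$ | $0,\ \sqrt{80},\ 5.2,\ 4,\ 2$ |
| 3 | $(1,2,-4,0)$ | $(3,2,-4,0)$ | $(3,0,-4,0)$ | $0,\ \sqrt{20},\ 5,\ 2,\ 3$ |
| 4 | $(-2,2,0,0)$ | $(-2,4,0,0)$ | $(0,4,0,0)$ | $0,\ \sqrt{3.2},\ 1.2,\ 4,\ 2$ |
| 5 | $(-2,-2,0,0)$ | $(-4,-2,0,0)$ | $(-4,0,0,0)$ | $0,\ \sqrt{0.8},\ 2.4,\ 2,\ 4$ |

In row $t$, the $t$-th projection is the longest, $w_t-p_t\perp p_t$, and $\|p_t\|^2\ge\frac45\|w_t\|^2$. Lemma 7 thus provides a class with edge $\zeta$ for which these are the first five steps of a run.

Since $f_5-Y=-(f_3-Y)$ and $\Delta_5=-\Delta_3$, the run can repeat steps 4 and 5 forever with alternating signs. Its risk is always at least $\frac29\cdot\frac{4\varepsilon}{10}\ge\frac\varepsilon{12}$.

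The vector $f^\star=Y=-\lambda(p_1+\frac12p_2-\frac14p_5)$ has zero risk. Its variation norm is at most $\frac\varepsilon{10}\sqrt{2/9}\,(11+\sqrt{20})\le1$. This proves the first statement, and also the second when $\lambda\ge T^{-1/2}$.

If $\lambda<T^{-1/2}$, take $n=4T$, $\mathcal F=\mathbb R^n$ and $Y=(2\sqrt T,0,\dots,0)$. Then $f_0=0$ and $\|Y\|_{\mathcal F}=1$. Each of the first $T$ iterations moves the first prediction by $\lambda$, so $\mathcal E_T\ge\sqrt T/(4T)$. ∎

### B.4 Least absolute deviations without an edge

*Proof of Theorem 5.2.* For the moment, give each observation the mass $1/(2T^2)$, and compute risks and inner products with this measure. For $2\le s\le T$, let $m_s=\lceil2T^2/s\rceil/(2T^2)$. These numbers are strictly decreasing, $m_2=1/2$, and $1\le sm_s\le1+1/(2T)$. The sample consists of the following disjoint groups.

| Group | Mass | Response |
|---|---|---|
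| $A_s$, $2\le s\le T$ | $m_s$ | $0$ |
| $A_s'$, $2\le s\le T$ | $m_s$ | $-(T+1)$ |
| $A_0$ | $\sum_sm_s$ | $1$ |
| $A_1$ | $1/2$ | $-\lambda_1$ |
| $A_*$ | $1/2$ | $-1$ |

The total mass is $\mu=1+3\sum_sm_s\le3H_T$. The covariates are

$$
d_1=\mathbf 1_{A_1},\qquad d_s=\mathbf 1_{A_s\cup A_s'}\quad(2\le s\le T),\qquad u=\mathbf 1_{A_0\cup A_*\cup A_2'\cup\dots\cup A_T'} .
$$

We first ignore intercepts and start from $f_0=0$. At each step, the fit selects the covariate $d$ with the largest score $\langle w_t,d\rangle^2/\|d\|^2$. We show by induction that $p_1=d_1$ and $p_t=\frac t2d_t$ for $2\le t\le T$.

Assume that this holds before step $t$. Then $g_t$ equals $1$ on $A_*$ and on all the $A_s'$, and $-1$ on $A_0$. On $A_1$, it equals $1$ if $t=1$ and $0$ otherwise. On $A_s$, it equals $0$ if $s\ge t$. If $2\le s<t$, it equals $-1$ on $A_s$, because there $f_{t-1}=-s\lambda_s/2\le-\lambda_t$.

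Since $w_t=\sum_{r\le t}g_r-\sum_{r<t}p_r$, we obtain, for $s\ge2$,

$$
\langle w_t,d_s\rangle=\begin{cases}tm_s&\text{if }s\ge t,\\0&\text{if }s<t,\end{cases}
\qquad\qquad
\langle w_t,u\rangle=\frac t2-\sum_{s=2}^{t-1}\frac{sm_s}2\in[0,1].
$$

Also, $\|u\|^2\ge3/2$. At $t=1$, the score of $d_1$ is $1/2$ and all other scores are at most $1/4$, so $p_1=d_1$. At $t\ge2$, the score of $d_t$ is $t^2m_t/2\ge1$. The later covariates $d_s$ have smaller scores, the earlier ones have score zero, and $u$ has score at most $2/3$. Hence $p_t=\frac t2d_t$, which completes the induction.

Each step $t\ge2$ gains on $A_t'$ exactly what it loses on $A_t$, so $C(f_t)=C(f_1)$. On the other hand, $f^\star=f_1-u$ satisfies $C(f^\star)=C(f_1)-1/2$. The vector equal to $1$ on the $A_s'$, to $-1$ on $A_0$ and on the $A_s$ with $s\ge2$, and to $0$ elsewhere is a subgradient at $f^\star$. It is orthogonal to every covariate, so $f^\star$ minimizes the risk over their span.

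To return to the setting of Section 2, add observations of total mass $\mu$ with $X=0$ and $Y=0$. Then add the mirror image $(-X,-Y)$ of every observation. The median response is $0$, so $f_0=0$. All the vectors above extend to odd vectors, which are orthogonal to the constants. Allowing intercepts therefore changes neither the run nor the optimality of $f^\star$.

Under the empirical measure, risks and squared norms are divided by $2\mu$. As $d_1$ and $u$ have disjoint supports, Cauchy–Schwarz gives $\|f^\star\|_{\mathcal F}\le\|d_1\|+\|u\|\le1$. Finally, $\mathcal E_T=1/(4\mu)\ge1/(12H_T)$ and $n=8T^2\mu=O(T^2\log T)$. ∎
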